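\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RR}{\mathrm{RR}}
\newcommand{\Opt}{\mathrm{OptComp}}
\newcommand{\Sel}{\mathrm{SelComp}}

\title{The Optimal Composition of Differential Privacy\\ under Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Composition theorems charge for every differentially private algorithm that is run. Kairouz, Oh, and Viswanath (ICML'15) and Murtagh and Vadhan (TCC'16) found the exact charge when all outputs are published. We determine the charge when the outputs of $k$ arbitrary $\eps$-differentially private algorithms go to a consistent selection rule, such as an exact optimizer, that keeps at most $d$ of them. The answer does not depend on $k$. It depends on $d$ and on the number $t\le d$ of new outputs needed to overturn a choice. For small $\eps$ and $\delta$, the optimal privacy parameter is
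\[
\Theta\left(\eps\sqrt{dt\ln(1/\delta)}+\eps t\ln(1/\delta)+\eps^2dt\right).
\]
For $t=1$, which covers linear and convex programs in $d$ variables, we find the optimal R\'enyi bound exactly. To first order it is the cost of composing $2d$ algorithms. We also extend the Murtagh--Vadhan theorem, with no loss, to choices that cannot be made in any sequential order.

As a consequence, adding independent noise and solving exactly is nearly optimal for convex programs with low-sensitivity constraints and for linear programs with low-sensitivity costs. For minimum-cost bipartite matching the error is $\tilde O(n^{3/2})$, where standard composition gives $\tilde O(n^2)$.
\end{abstract}

\section{Introduction}

Differential privacy limits how much the output of an algorithm can depend on any one row of its input. Call two databases \emph{neighboring} if they differ in at most one row.

\begin{definition}[Differential Privacy \cite{DMNS06,DKMMN06}]
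An algorithm $M$ is \emph{$(\eps,\delta)$-DP} if $\Pr[M(D_0)\in E]\le e^{\eps}\Pr[M(D_1)\in E]+\delta$ for all neighboring $D_0,D_1$ and all events $E$. We write $\eps$-DP for $(\eps,0)$-DP.
\end{definition}

Most private algorithms are assembled from simpler ones and analyzed with a composition theorem. Throughout, $M_1,\dots,M_k$ are run on the same database with independent coins. The privacy loss of publishing all their outputs grows like $\sqrt k$.

\begin{theorem}[Advanced Composition \cite{DRV10}]\label{thm:adv}
If each $M_i$ is $(\eps,\delta_0)$-DP, then for every $\delta\in(0,1)$ the tuple $(M_1,\dots,M_k)$ is $\big(\eps\sqrt{2k\ln(1/\delta)}+k\eps(e^\eps-1),\ \delta+k\delta_0\big)$-DP.
\end{theorem}

Let $\Opt((\eps_1,\delta_1),\dots,(\eps_k,\delta_k),\delta_g)$ be the least $\eps_g$ such that the tuple is $(\eps_g,\delta_g)$-DP whenever each $M_i$ is $(\eps_i,\delta_i)$-DP. Kairouz, Oh, and Viswanath computed this function for equal parameters, and Murtagh and Vadhan computed it in general.

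\begin{theorem}[Optimal Composition \cite{KOV15,MV16}]\label{thm:mv}
$\Opt((\eps_1,\delta_1),\dots,(\eps_k,\delta_k),\delta_g)$ is the least $\eps_g\ge0$ with
\[
\frac{1}{\prod_i(1+e^{\eps_i})}\sum_{S\subseteq[k]}\max\Big\{e^{\sum_{i\in S}\eps_i}-e^{\eps_g+\sum_{i\notin S}\eps_i},\,0\Big\}\le 1-\frac{1-\delta_g}{\prod_i(1-\delta_i)}.
\]
\end{theorem}

This settles the question when all $k$ outputs are published. Often they are only intermediate values. We may estimate a million constraints of a linear program in ten variables and publish its optimum. We may estimate the $n^2$ costs of an assignment problem and publish $n$ edges. Theorem~\ref{thm:mv} charges for every estimate, although few of them appear in the answer. We cannot simply ignore the others, because the fact that they were rejected carries information.

Savings are known in important special cases. The sparse vector technique \cite{DNRRV09} pays only for the queries that exceed a threshold. The best of a random number of private candidates can be released cheaply \cite{LT19,PS22}, as can the $d$ largest noisy counts \cite{QSZ21} and a minimum spanning tree for suitably perturbed weights \cite{PRWZ25}. The closest work to ours is the target-charging technique of Cohen and Lyu \cite{CL23}. It treats arbitrary private algorithms, and shows in particular that releasing the $d$ highest-scoring outputs costs about as much as $O(d+\log(1/\delta))$ compositions.

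These analyses rely on ranking the candidates or scanning them in order, and a scan pays for every candidate that it accepts along the way. This suits greedy algorithms. It does not suit linear programming or matching, where known algorithms accept many candidates that they later discard. We want a theorem that refers only to the final choice.

Call a pair $(i,y)$, where $y$ is a possible output of $M_i$, an \emph{item} with \emph{index} $i$. A \emph{partial outcome} is a set of items with distinct indices. The \emph{outcome} on $D$ is $M(D)=\{(i,M_i(D)):i\in[k]\}$.

\begin{definition}[Selection Rule]\label{def:rule}
A \emph{selection rule} $\sigma$ assigns to each partial outcome $X$ a subset $\sigma(X)\subseteq X$, and is \emph{consistent}:
\[
\sigma(X)\subseteq X'\subseteq X\quad\Longrightarrow\quad\sigma(X')=\sigma(X).
\]
It has \emph{size} $d$ if $|\sigma(X)|\le d$ for all $X$. It has \emph{exchange number} $t$ if, whenever $\sigma(B)=B\subseteq X$ and $\sigma(X)\ne B$, there is a set $T\subseteq X$ with $|T|\le t$ and $\sigma(B\cup T)\ne B$.
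\end{definition}

Consistency says that deleting rejected items does not change the choice. It holds for every rule that returns the best feasible subset of $X$, for any objective and any constraints, with ties broken in a fixed order. A rule of size $d$ always has exchange number $d$, since we can take $T=\sigma(X)$. Choosing the top $d$ items has $t=1$. So does choosing the constraints that determine the optimum of a generic convex program (Section~\ref{sec:opt}). Selection rules appear in learning theory as stable compression schemes \cite{BHMZ20}, and the case $t=1$ corresponds to nondegenerate LP-type problems and violator spaces \cite{SW92,GMRS08}.

We write $\sigma\circ M$ for the algorithm that publishes $\sigma(M(D))$, indices included. The function we want is
\[
\Sel(d,t,\eps,\delta)=\inf\{\eps_g\ge0:\ \sigma\circ M\text{ is always }(\eps_g,\delta)\text{-DP}\},
\]
where ``always'' ranges over all $k$, all $\eps$-DP algorithms $M_1,\dots,M_k$, and all rules of size $d$ and exchange number $t$.

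\subsection{Our Results}

Our main theorem determines $\Sel$ up to a constant factor.

\begin{theorem}[Composition under Selection]\label{thm:main}
Let $1\le t\le d$ be integers, $0<\eps\le1/(12t)$, and $\delta\in(0,1)$. Put
\[
\eps_g=33\,\eps\sqrt{dt\ln(1/\delta)}+24\,\eps t\ln(1/\delta)+136\,\eps^2dt.
\]
If each $M_i$ is $(\eps,\delta_i)$-DP and $\sigma$ has size $d$ and exchange number $t$, then $\sigma\circ M$ is $(\eps_g,\ \delta+\sum_i\delta_i)$-DP.

Conversely, there is an absolute constant $c>0$ such that $\Sel(d,t,\eps,\delta)\ge c\,\eps_g$ whenever $\delta\le c\,(t\eps)^2$.
\end{theorem}

For $t=1$ the loss grows like $\sqrt d$, as if only the selected algorithms had been run. For $t=d$ it grows linearly in $d$, and the square-root savings of Theorem~\ref{thm:adv} are lost. So the exchange number measures how much of advanced composition survives selection. All the $\delta_i$ must be counted, since a rule can look for an algorithm that has failed. We have not optimized the constants.

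For $t=1$ we can give an exact answer, with a separate parameter for each algorithm, in terms of the R\'enyi divergence $D_\alpha$ \cite{Mir17}. For $\alpha>1$ and $e^{\alpha\eps}<1+e^\eps$, define
\[
\rho_\alpha(\eps)=\frac1{\alpha-1}\ln\frac{e^{(1-\alpha)\eps}}{1+e^{\eps}-e^{\alpha\eps}}.
\]

\begin{theorem}[Optimal R\'enyi Composition under Selection]\label{thm:renyi}
Let $\alpha>1$, let each $M_i$ be $\eps_i$-DP with $e^{\alpha\eps_i}<1+e^{\eps_i}$, and let $\sigma$ have exchange number $1$. For all neighboring $D_0,D_1$,
\[
D_\alpha\big(\sigma(M(D_0))\,\big\|\,\sigma(M(D_1))\big)\le\max_X\sum_{(i,y)\in\sigma(X)}\rho_\alpha(\eps_i).
\]
For every list of parameters of the selected items, there are algorithms and rules that come arbitrarily close to this bound.
\end{theorem}

As $\alpha\eps\to0$ we have $\rho_\alpha(\eps)\sim\alpha\eps^2$, while one $\eps$-DP algorithm costs about $\alpha\eps^2/2$ in the worst case. Thus all the rejected outputs together, however many there are, cost to first order only as much as the $d$ selected ones.

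This factor of two disappears if the selected items alone show that they are the right choice. Call a map $\sigma$ on full outcomes \emph{self-certifying} if $\sigma(Y)\subseteq Y$, and $\sigma(Y')=\sigma(Y)$ for every full outcome $Y'\supseteq\sigma(Y)$.

\begin{theorem}[Optimal Composition without an Order]\label{thm:exact}
Split $M_1,\dots,M_k$ into groups, with the algorithms in group $j$ being $(\eps_j,\delta_j)$-DP. Let $\sigma$ be self-certifying and keep at most $d_j$ items from group $j$. Let $\mathcal L$ be the list in which $(\eps_j,\delta_j)$ appears $d_j$ times. Then $\sigma\circ M$ is $(\Opt(\mathcal L,\delta_g),\delta_g)$-DP for every $\delta_g$.
\end{theorem}

For finite output spaces this contains the adaptive form of Theorem~\ref{thm:mv}. Group $j$ consists of all the algorithms that an adversary might choose in round $j$, and $\sigma$ keeps those that it does choose. The new theorem goes further, because there are self-certifying maps that keep $d$ items but cannot be evaluated without reading $d^{2-o(1)}$ of them \cite{AKK16}. The fixed quotas matter: bounding $\Opt$ separately for each possible choice is not enough, even for sequential adversaries \cite{RHL26,TKRH26}.

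\paragraph{Application to Optimization.}
A query has \emph{sensitivity $1$} if it changes by at most $1$ between neighboring databases. In the next theorem, one person may affect all $k$ queries at once.

\begin{theorem}\label{thm:app}
Let $q_1,\dots,q_k$ have sensitivity $1$, let $0<\eps_g\le1$ and $0<\delta_g\le1/2$, and put $\Delta=\big(\sqrt{d\ln(1/\delta_g)}+\ln(1/\delta_g)\big)/\eps_g$. For each problem below, adding suitable independent noise to the $q_i(D)$ and returning an exact solution is $(\eps_g,\delta_g)$-DP.
\begin{enumerate}
\item[(a)] Minimize $f_0(w)$ over $w\in K$ subject to $f_i(w)\le q_i(D)$ for $i\in[k]$. Here $K\subseteq\R^d$ is compact and convex, $f_0,\dots,f_k\colon\R^d\to\R$ are convex, and the program is feasible for every $D$. The output has value at most the optimum and violates each constraint by $O(\Delta\log(k/\delta_g))$.
\item[(b)] Minimize $\sum_iq_i(D)u_i$ over a nonempty bounded set $U=\{u\ge0:Au=a_0\}$, where $A\in\R^{d\times k}$. With probability $1-\beta$, the excess cost is $O(\Delta\log(k/\beta))$ times the $\ell_1$-diameter of $U$.
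\end{enumerate}
If $d$ is large and $\delta_g\le\eps_g/\sqrt d$, then every $(\eps_g,\delta_g)$-DP algorithm has expected maximum violation $\Omega(\sqrt d/\eps_g)$ on some instance of (a). It also has expected excess cost $\Omega(d^{3/2}/\eps_g)$ on some instance of bipartite perfect matching with at most $d$ vertices.
\end{theorem}

Part (b) covers optimal transport, shortest paths in acyclic graphs, and bipartite perfect matching. For matching on $n$ vertices the error is $\tilde O(n^{3/2}/\eps_g)$, which is optimal up to logarithmic factors. Theorem~\ref{thm:mv} and the exponential mechanism \cite{MT07} both give $\tilde O(n^2/\eps_g)$ on dense graphs. Input perturbation for such programs was studied in \cite{HRRU14,MSVV21}, with noise calibrated to releasing all the perturbed data. In our setting that noise grows at least like $\sqrt k$. The iterative solvers of \cite{HRRU14} avoid this, but their error depends on the scale of the program. The bound in (a) involves no norms or Lipschitz constants.

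\paragraph{Origins of the Techniques.}
The reduction to randomized response comes from \cite{KOV15,MV16}. The random deletion in Lemma~\ref{lem:tail} is the method of Clarkson and Shor \cite{CS89}. Lemma~\ref{lem:curv} is modeled on the variance formula for the Skorokhod integral, and Lemma~\ref{lem:general} uses entropy in the manner of Herbst's argument. Section~\ref{sec:exact} exploits the fact that the probabilities of the possible choices sum to one under every product measure. This idea has been used for Poisson stopping sets \cite{Zuy99} and for random convex programs \cite{CG08}. The square-root influence bound of O'Donnell and Servedio \cite{OS07} is a second-moment precursor of Theorem~\ref{thm:exact}. The lower bounds in Theorem~\ref{thm:app} use the standard fingerprinting argument \cite{BUV14,DSSUV15}.

\section{Technical Preliminaries}

All maps are assumed to be measurable. A selection rule needs to be defined only on a family of partial outcomes that is closed under subsets and contains $M(D)$ almost surely for every $D$. We write $D_\alpha(P\|Q)=\frac1{\alpha-1}\ln\E_Q[(dP/dQ)^\alpha]$. We use two standard facts.

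\begin{fact}\label{fact:closure}
Guarantees of $(\eps,\delta)$-DP and upper bounds on $D_\alpha$ are preserved by post-processing, and by averaging over coins that are independent of the database. An almost sure limit of $(\eps,\delta)$-DP algorithms with outputs in $\R^m$ is $(\eps,\delta)$-DP.
\end{fact}

\begin{fact}\label{fact:gibbs}
For distributions $\tilde P,P$ and a real function $f$ on a finite set, $\E_{\tilde P}f\le\mathrm{KL}(\tilde P\|P)+\ln\E_Pe^f$.
\end{fact}

\paragraph{Randomized response.}
On input $b\in\{0,1\}$, the algorithm $\RR_{(\eps,\delta)}$ outputs a symbol $\top_b$ with probability $\delta$. Otherwise it outputs a random sign with mean $(-1)^b\tanh(\eps/2)$. It is $(\eps,\delta)$-DP.

\begin{lemma}[\cite{KOV15}; Lemma 3.2 of \cite{MV16}]\label{lem:sim}
If $M$ is $(\eps,\delta)$-DP and $D_0,D_1$ are neighboring, then there is a randomized map $H$ such that $H(\RR_{(\eps,\delta)}(b))$ has the distribution of $M(D_b)$ for both $b=0$ and $b=1$.
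\end{lemma}

\begin{lemma}\label{lem:reduce}
It suffices to prove the upper bounds in Theorems~\ref{thm:main}, \ref{thm:renyi}, and~\ref{thm:exact} when each $M_i$ is randomized response with its given parameters. In Theorem~\ref{thm:main} we may also assume that every $\delta_i$ is $0$.
\end{lemma}

\begin{proof}
Fix $D_0,D_1$, take the maps $H_i$ from Lemma~\ref{lem:sim}, and fix their coins. Given a set $Z$ of items $(i,z_i)$, apply $\sigma$ to the items $(i,H_i(z_i))$, and let $\sigma'(Z)$ consist of the items of $Z$ whose indices are selected. For almost every choice of coins, $\sigma'$ is defined on every partial outcome of signs, because every sign vector has positive probability. The map $\sigma'$ inherits consistency, size, exchange number, and self-certification from $\sigma$. The output of $\sigma$ is a function of the output of $\sigma'$. The first claim now follows from Fact~\ref{fact:closure}.

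For the second claim, the event that all responses are signs has the same probability for $b=0$ and $b=1$, and this probability is at least $1-\sum_i\delta_i$. Conditioned on it, the responses are independent copies of $\RR_{(\eps,0)}(b)$.
\end{proof}

\section{Characterization of SelComp}\label{sec:main}

A selection rule comes with no order in which to reveal the outputs, so the usual martingale argument is not available. Instead we move continuously from one database to the other and study the second derivative of the log-likelihood.

Let $P_\theta$ be the distribution on $\{\pm1\}^k$ with independent coordinates of mean $\theta$, and write $\E_\theta$ for its expectation. Then $k$ copies of $\RR_{(\eps,0)}$ have distribution $P_{\theta_0}$ or $P_{-\theta_0}$, where $\theta_0=\tanh(\eps/2)\le\eps/2$. Let $z^i$ be $z$ with coordinate $i$ flipped, and let $z^{ij}=(z^i)^j$.

\begin{definition}
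Let $g$ be any function on $\{\pm1\}^k$. An index $i$ is \emph{sensitive} at $z$ if $g(z^i)\ne g(z)$. An ordered pair $(i,j)$ of distinct indices is a \emph{corner} at $z$ if
\[
g(z)=g(z^j)=g(z^{ij})\ne g(z^i).
\]
Let $\kappa(z)$ be the number of sensitive indices at $z$ plus the number of corners at $z$.
\end{definition}

The upper bound follows from three lemmas. The first two hold for every function $g$.

\begin{lemma}\label{lem:curv}
Let $A$ be a nonempty level set of $g$ and let $F(\theta)=P_\theta(A)$. For $|\theta|\le1/2$,
\[
(\ln F)''(\theta)\ge-4\,\E_\theta[\kappa\mid A].
\]
\end{lemma}

\begin{lemma}\label{lem:general}
Let $V>0$ and $\tau\ge2$, and suppose that
\begin{equation}\label{eq:hyp}
\E_\theta\exp\big((\kappa-V)/\tau^2\big)\le1\qquad\text{for all }|\theta|\le1/2.
\end{equation}
If $0<\eps\le1/(3\tau)$ and $L>0$, then $g$ applied to $k$ independent copies of $\RR_{(\eps,0)}$ is
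\[
\big(8\eps\sqrt{VL}+6\eps\tau L+8\eps^2V,\ e^{-L}\big)\text{-DP}.
\]
\end{lemma}

\begin{lemma}\label{lem:tail}
If $g$ is a selection rule of size $d$ and exchange number $t$, then \eqref{eq:hyp} holds with $V=17dt$ and $\tau=4t$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:curv}]
Put $h_i(z)=z_i/(1+\theta z_i)$, so that $|h_i|\le2$. Differentiating $P_\theta(z)=\prod_i(1+\theta z_i)/2$ gives
\[
F'=\sum_i\E_\theta[h_i\one_A],\qquad F''=\sum_{i\ne j}\E_\theta[h_ih_j\one_A].
\]
Let $s_i(z)$ indicate that $i$ is sensitive at $z$, and let $W=\sum_ih_is_i$. Flipping $z_i$ negates $P_\theta(z)h_i(z)$. So the two ends of an edge inside $A$ cancel, and $F'=\E_\theta[W\one_A]$. Expanding $W^2$ gives
\begin{equation}\label{eq:second}
F''=\E_\theta[W^2\one_A]-\sum_i\E_\theta[h_i^2s_i\one_A]+\sum_{i\ne j}\E_\theta[h_ih_j(1-s_is_j)\one_A].
\end{equation}

To bound the last sum, fix the ordered pair $(i,j)$ and the values of all other coordinates. This leaves a square with four vertices. The weights $P_\theta(z)h_i(z)h_j(z)$ have equal magnitude and alternate in sign around the square. The vertices that contribute are those of $A$ that have a neighbor in $A$ within the square. They form the empty set, an edge, a path on three vertices, or the whole square.

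The total weight is zero except in the case of the path, where it equals the weight of either endpoint. One endpoint $z$ has $z^i\notin A$ and $z^j,z^{ij}\in A$, so $(i,j)$ is a corner at $z$. Its weight is at least $-4P_\theta(z)$.

Since also $h_i^2\le4$, equation \eqref{eq:second} gives $F''\ge\E_\theta[W^2\one_A]-4\E_\theta[\kappa\one_A]$. Therefore
\[
(\ln F)''=\frac{F''}F-\Big(\frac{F'}F\Big)^2\ge\mathrm{Var}_\theta(W\mid A)-4\E_\theta[\kappa\mid A]\ge-4\E_\theta[\kappa\mid A].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:general}]
For $z$ in a level set $A$ of $g$, let $S_\theta(z)=\frac{d}{d\theta}\ln P_\theta(A)$. Define
\[
\phi(\theta,\lambda)=\ln\E_\theta\, e^{\lambda S_\theta}.
\]
We have $\E_\theta S_\theta=0$, and $\phi$ is convex in $\lambda$. Hence $\phi\ge0$ and $\partial_\lambda\phi\ge0$ for $\lambda\ge0$. We first show that
\begin{equation}\label{eq:mgf}
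\phi(\theta,\lambda)\le4V\lambda^2\qquad\text{for }|\theta|\le\theta_0\text{ and }0\le\lambda\le1/(3\tau).
\end{equation}

Let $|\theta|\le1/2$ and $0\le\lambda\le1/(3\tau)$. Let $\tilde\E$ denote expectation under $\tilde P(z)=P_\theta(z)e^{\lambda S_\theta(z)-\phi}$, so that $\partial_\lambda\phi=\tilde\E S_\theta$. The distributions $\tilde P$ and $P_\theta$ agree after conditioning on a level set. Writing $e^\phi$ as a sum over level sets and applying Lemma~\ref{lem:curv}, we get
\[
\partial_\theta\phi=\tilde\E[S_\theta+\lambda\,\partial_\theta S_\theta]\ge\partial_\lambda\phi-4\lambda\,\tilde\E\kappa.
\]
Also $\mathrm{KL}(\tilde P\|P_\theta)=\lambda\partial_\lambda\phi-\phi\le\lambda\partial_\lambda\phi$. So Fact~\ref{fact:gibbs} and \eqref{eq:hyp} give $\tilde\E\kappa\le V+\tau^2\lambda\,\partial_\lambda\phi$. Combining these bounds,
\[
\partial_\theta\phi\ge(1-4\tau^2\lambda^2)\,\partial_\lambda\phi-4V\lambda\ge\tfrac12\partial_\lambda\phi-4V\lambda.
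\]
Now let $|\theta|\le\theta_0$ and follow the path $(\theta+2u,\lambda-u)$ for $0\le u\le\lambda$. Its first coordinate stays in $[-1/2,1/2]$, because $\theta_0\le1/12$ and $\lambda\le1/6$. Along the path,
\[
\frac{d\phi}{du}=2\partial_\theta\phi-\partial_\lambda\phi\ge-8V(\lambda-u).
\]
At $u=\lambda$ we have $\phi=0$. Integrating proves \eqref{eq:mgf}.

Next, let $E$ be a nonempty union of level sets and let $\ell(\theta)=-\ln P_\theta(E)$. Then $-\ell'=\E_\theta[S_\theta\mid E]$. Jensen's inequality gives $e^{-\ell-\lambda\ell'}\le e^\phi$. For $\eps\le\lambda\le1/(3\tau)$ and $|\theta|\le\theta_0$, it follows that
\[
-\ell'\le(4V\lambda^2+\ell)/\lambda.
\]
So $\ln(4V\lambda^2+\ell)$ has derivative at least $-1/\lambda$ on $[-\theta_0,\theta_0]$, an interval of length at most $\eps$.

If $P_{\theta_0}(E)\le e^{-L}$, the privacy inequality for $E$ is immediate. Otherwise $\ell(\theta_0)\le L$, and
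\[
\ln\frac{P_{\theta_0}(E)}{P_{-\theta_0}(E)}=\ell(-\theta_0)-\ell(\theta_0)\le(4V\lambda^2+L)(e^{\eps/\lambda}-1)\le2\eps\,(4V\lambda+L/\lambda).
\]
Take $\lambda=\max\{\eps,\min\{\sqrt{L/(4V)},1/(3\tau)\}\}$. Then $4V\lambda\le4V\eps+2\sqrt{VL}$ and $L/\lambda\le2\sqrt{VL}+3\tau L$, which gives the stated bound. For the other order of the databases, apply the same argument to $z\mapsto g(-z)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Write $\sigma$ for the rule, and identify $z$ with the outcome $\{(i,z_i):i\in[k]\}$. Fix $z$ and let $B=\sigma(z)$. Call $i$ a \emph{threat} if it is sensitive at $z$ and is not an index of $B$. Let $\nu(z)$ be the number of threats.

For a threat $i$ we have $\sigma(B)=B\subseteq z^i$ and $\sigma(z^i)\ne B$. So there is a set $T_i\subseteq z^i\setminus B$ with $|T_i|\le t$ and $\sigma(B\cup T_i)\ne B$. By consistency,
\begin{equation}\label{eq:witness}
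\sigma(X)\ne B\quad\text{for every partial outcome }X\supseteq B\cup T_i.
\end{equation}
Taking $X=z$ shows that $i$ is an index of $T_i$.

Suppose $(i,j)$ is a corner at $z$. Then $\sigma(z^{ij})=B$, so neither $i$ nor $j$ is an index of $B$, and $i$ is a threat. Taking $X=z^{ij}$ in \eqref{eq:witness} shows that $j$ is an index of $T_i$. Each threat therefore accounts for at most $t-1$ corners, and
\begin{equation}\label{eq:kappa}
\kappa(z)\le d+t\,\nu(z).
\end{equation}

It remains to bound $\nu$. For $J\subseteq[k]$, let $z_{-J}$ be $z$ with the items indexed by $J$ deleted. Let $N(z,J)$ count the indices $i\in J$ for which some sign $y$ satisfies
\[
\sigma(z_{-J}\cup\{(i,y)\})\ne\sigma(z_{-J}).
\]
This count depends only on $J$ and $z_{-J}$. Let $G$ be the event that $\sigma(z)$ has no index in $J$. On $G$, consistency gives $\sigma(z_{-J}\cup\{(i,z_i)\})=\sigma(z)=\sigma(z_{-J})$ for every $i\in J$. So $G$ requires each of the $N$ counted coordinates to avoid a particular sign, and each sign has probability at least $1/4$. Hence $P_\theta(G\mid z_{-J})\le(3/4)^N$, and
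\begin{equation}\label{eq:delete}
\E_\theta\big[\one_G\,(4/3)^{N(z,J)}\big]\le1\qquad\text{for every }J.
\end{equation}

Now fix $z$, and put each index in $J$ independently with probability $v=1/(2t)$. Then $G$ has probability at least $(1-v)^d\ge e^{-d/t}$. Condition on $G$. By \eqref{eq:witness}, a threat $i$ is counted in $N$ if $i$ is the only index of $T_i$ that lies in $J$. This has probability at least $v(1-v)^{t-1}\ge1/(4t)$. By Jensen's inequality and $\ln(4/3)\ge1/4$,
\[
\E_J\big[\one_G\,(4/3)^{N(z,J)}\big]\ge\exp\Big(\frac{\nu(z)}{16t}-\frac dt\Big)\ge\exp\Big(\frac{\kappa(z)-17dt}{16t^2}\Big),
\]
where the last step uses \eqref{eq:kappa}. Averaging over $z\sim P_\theta$ and applying \eqref{eq:delete} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $L=\ln(1/\delta)$. The upper bound follows from Lemmas~\ref{lem:reduce}, \ref{lem:general}, and~\ref{lem:tail}, since $8\sqrt{17}<33$.

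For the lower bound, put $m=\lfloor d/t\rfloor$ and $u=t\eps$. The database is one bit $b$. Each algorithm outputs $1$ with probability $\gamma e^{b\eps}$ and $0$ otherwise, which is $\eps$-DP for small $\gamma$. Arrange the algorithms in $m$ lists, each consisting of many blocks of $t$ algorithms. From each list, the rule keeps the first block whose $t$ items are all present and equal to $1$, if there is one. This rule is consistent and has size $d$. It has exchange number $t$, because a choice that can be overturned can be overturned by one block.

Consider $\gamma^t$ times the sum of the positions of the kept blocks. Let the length of the lists tend to infinity, and then let $\gamma\to0$. This statistic converges in distribution to a Gamma variable $\Gamma$ of shape $m$, with rate $1$ if $b=0$ and rate $e^u$ if $b=1$. The ratio of the two densities at $y$ is $\exp((e^u-1)y-mu)$. For $x\ge0$, on the event $\Gamma\ge m+x$ this ratio is at least $e^\Lambda$, where
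\[
\Lambda=ux+mu^2/2.
\]

Let $\pi$ be the probability of this event for $b=0$, and let $\psi$ be the density of $\Gamma$ for $b=0$. The function $\psi$ decreases on $[m,\infty)$, and $\psi(m)\ge1/(e\sqrt m)$ by Stirling's bound. For $y\ge0$,
\[
\psi(m+y)/\psi(m)=(1+y/m)^{m-1}e^{-y}\ge\max\big\{e^{-y/m-y^2/(2m)},\,e^{-y}\big\}.
\]
Therefore $\pi\ge\sqrt m\,\psi(m+x+\sqrt m)\ge\exp\big(-O(1+\min\{x^2/m,x\})\big)$. Take $x=c_1(\sqrt{mL}+L)$ for a small absolute constant $c_1$. If $c$ is small enough, then $L$ is large, so $x\ge1$ and $\pi\ge\sqrt\delta$.

Suppose that all of these algorithms $\sigma\circ M$ were $(\Lambda/2,\delta)$-DP. In the limit we would have $\pi\le e^{-\Lambda/2}\pi+\delta$, and so
\[
u/3\le1-e^{-u/2}\le1-e^{-\Lambda/2}\le\sqrt\delta\le u\sqrt c.
\]
This is false for $c<1/9$. Hence $\Sel(d,t,\eps,\delta)\ge\Lambda/2$. Since $m\ge d/(2t)$, we have $\Lambda=\Omega(\eps\sqrt{dtL}+\eps tL+\eps^2dt)$.
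\end{proof}

\section{Exact Composition Bounds}\label{sec:exact}

In the settings of Theorems~\ref{thm:renyi} and~\ref{thm:exact}, the outcomes that lead to a given choice form a product set. We use this by running the rule on distributions that come from neither database.

\begin{proof}[Proof of Theorem~\ref{thm:renyi}]
By Lemma~\ref{lem:reduce}, we may assume that $M_i=\RR_{(\eps_i,0)}$. Let $P_i$ and $Q_i$ be its output distributions on inputs $0$ and $1$. Put $m_i(y)=P_i(y)^\alpha Q_i(y)^{1-\alpha}$, so that
\[
m_i(+1)=\frac{e^{\alpha\eps_i}}{1+e^{\eps_i}},\qquad m_i(-1)=\frac{e^{(1-\alpha)\eps_i}}{1+e^{\eps_i}}.
\]
By hypothesis, $m_i(-1)\le m_i(+1)<1$. Since $D_\alpha(P_i\|Q_i)\ge0$, we also have $m_i(+1)+m_i(-1)\ge1$. So the two numbers
\[
r_i(y)=1-m_i(-y),\qquad y=\pm1,
\]
are positive and sum to at most $1$. Let $X$ be a random partial outcome that, independently for each $i$, contains $(i,y)$ with probability $r_i(y)$ and otherwise has no item with index $i$.

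Fix $B$ with $\sigma(B)=B$. For each $i$ that is not an index of $B$, let $V_i=\{y:\sigma(B\cup\{(i,y)\})\ne B\}$. By consistency and the exchange property, a partial outcome has choice $B$ exactly when it contains $B$ and contains no item $(i,y)$ with $y\in V_i$. Thus
\[
\Pr[\sigma(X)=B]=\prod_{(i,y)\in B}r_i(y)\prod_{\text{other }i}\big(1-r_i(V_i)\big).
\]
The same formula, with $P_i$ or $Q_i$ in place of $r_i$, gives the probabilities $P(B)$ and $Q(B)$ of publishing $B$ on the two inputs.

If some $V_i$ contains both signs, then $P(B)=Q(B)=0$ and we may ignore $B$. Otherwise
\[
(1-P_i(V_i))^\alpha(1-Q_i(V_i))^{1-\alpha}=1-r_i(V_i),
\]
because both sides equal $1$ if $V_i=\emptyset$ and equal $m_i(-y)$ if $V_i=\{y\}$. Hence
\[
P(B)^\alpha Q(B)^{1-\alpha}=\Pr[\sigma(X)=B]\prod_{(i,y)\in B}\frac{m_i(y)}{1-m_i(-y)}.
\]
Each ratio on the right is largest at $y=-1$, since $(m_i(+1)-m_i(-1))(m_i(+1)+m_i(-1)-1)\ge0$. Its value there is $e^{(\alpha-1)\rho_\alpha(\eps_i)}$. Summing over $B$ proves the bound. The other order of the inputs is symmetric.

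For tightness, take $n$ copies of $\RR_{(\eps,0)}$ and keep the first item equal to $-1$. The sum of $P(B)^\alpha Q(B)^{1-\alpha}$ is at least $\sum_{j<n}m(+1)^jm(-1)$, which tends to $e^{(\alpha-1)\rho_\alpha(\eps)}$. Use one such list for each parameter. The combined rule has exchange number $1$, and the divergences of the independent lists add.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
By Lemma~\ref{lem:reduce}, we may assume that the algorithms in group $j$ are copies of $\RR_{(\eps_j,\delta_j)}$. By adding unused copies, we may assume that the group has at least $d_j$ members. Whenever $\sigma$ keeps fewer than $d_j$ items from it, add the unselected items with the smallest indices until there are exactly $d_j$. The new map is self-certifying, and its output determines the old output.

Let $R_j$ be any distribution on the four possible responses. Draw the members of group $j$ independently from $R_j$, and write $j(i)$ for the group of $i$. A set $B$ in the range of $\sigma$ is published exactly when the outcome contains $B$. Therefore
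\[
\sum_{B}\ \prod_{(i,y)\in B}R_{j(i)}(y)=1=\prod_j\Big(\sum_yR_j(y)\Big)^{d_j}.
\]
The two outer expressions are homogeneous of degree $d_j$ in $R_j$ for each $j$. By scaling, they agree for all positive values of the variables, so they are the same polynomial.

Expand the right side as a sum over tuples consisting of $d_j$ responses for each group $j$. Comparing coefficients gives a bijection between the sets $B$ and these tuples that preserves the monomial. Setting $R_j$ to the distribution of $\RR_{(\eps_j,\delta_j)}(b)$ shows that this bijection preserves probabilities for both values of $b$. So $\sigma\circ M$ is a relabeling of the ordinary composition of randomized responses with parameters $\mathcal L$, and it satisfies the same guarantees.
\end{proof}

\section{Application to Private Optimization}\label{sec:opt}

Call an algorithm \emph{$d$-selective} if it is obtained from algorithms of the form $\sigma\circ M'$ by post-processing and almost sure limits, where $\sigma$ has size $d$ and exchange number $1$, and each $M_i'$ has the privacy parameters of $M_i$. By Fact~\ref{fact:closure}, such an algorithm satisfies the guarantee of Theorem~\ref{thm:main} with $t=1$. We show that two kinds of exact solver have this property.

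\begin{lemma}\label{lem:convex}
Let $K\subseteq\R^d$ be compact and convex, and let $f_0\colon\R^d\to\R$ be convex. Suppose that $M_i$ outputs a convex function $g_i\colon\R^d\to\R$, and that $C=\{w\in K:g_i(w)\le0\text{ for all }i\}$ is almost surely nonempty on every database. Then publishing the minimizer of $f_0$ on $C$ that has least Euclidean norm is $d$-selective.
\end{lemma}

\begin{lemma}\label{lem:lp}
Let $U=\{u\ge0:Au=a_0\}$ be nonempty and bounded, where $A\in\R^{d\times k}$. Suppose that $M_i$ outputs a real number $y_i$ whose distribution has a density. Then publishing the almost surely unique minimizer of $\langle y,u\rangle$ on $U$ is $d$-selective.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:convex}]
Fix $\mu,\eta>0$. Append to the output of $M_i$ an independent number $\xi_i$ that is uniform on $(0,1)$. For a partial outcome $X$, minimize $f(w)=f_0(w)+\mu\|w\|^2$ over $w\in K$, subject to $g_i(w)\le\eta\xi_i$ for the items of $X$. Let $v(X)$ be the minimum value and $w(X)$ the unique minimizer. If $B\subseteq X$ and $v(B)=v(X)$, then $w(B)=w(X)$ by uniqueness.

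Call $B$ a \emph{basis} if all its proper subsets have smaller value. We claim that, almost surely, distinct bases inside the outcome have distinct values. Consider two index sets $B,B'$ and an index $i\in B\setminus B'$, and fix everything except $\xi_i$. As a function of $\xi_i\ge0$, the value $v(B)$ is convex, nonincreasing, and eventually equal to $v(B\setminus\{i\})$. So it is strictly decreasing wherever it exceeds $v(B\setminus\{i\})$. The value $v(B')$ does not depend on $\xi_i$. Hence at most one $\xi_i$ makes $B$ a basis with $v(B)=v(B')$, which proves the claim.

On subsets $X$ of such outcomes, let $\sigma(X)$ be the unique basis $B\subseteq X$ with $v(B)=v(X)$. This rule is consistent, and it determines $w(X)$. If adding any single item of $X$ to a basis $B\subseteq X$ leaves the choice at $B$, then $w(B)$ satisfies every constraint of $X$, so $\sigma(X)=B$. Thus the exchange number is $1$.

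To bound the size, note that the convex set $\{w\in K:f(w)<v(X)\}$ and the constraint sets of $X$ have no common point. By Helly's theorem, some $d+1$ or fewer of these sets have no common point. The first set must be among them, because the constraints are feasible. So at most $d$ constraints already have value $v(X)$, and $|\sigma(X)|\le d$.

Finally, let $\eta\to0$. By compactness and uniqueness, the published point tends to the minimizer of $f$ on $C$. As $\mu\to0$, that point tends to the least-norm minimizer of $f_0$ on $C$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lp}]
Let $a_1,\dots,a_k$ be the columns of $A$. Up to scaling, there are finitely many dependencies $\sum_i\lambda_ia_i=0$ with minimal nonempty support. Almost surely, none of them has $\sum_i\lambda_iy_i=0$. In that case, for every $w\in\R^d$, the columns with $\langle a_i,w\rangle=y_i$ are linearly independent.

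Fix $\mu>0$. For a partial outcome $X$, minimize
\[
\langle y,u\rangle+\|Au-a_0\|^2/(2\mu)
\]
over vectors $u\ge0$ supported on the indices of $X$. Since $U$ is nonempty and bounded, $\|Au\|/\|u\|$ is bounded away from $0$ for nonzero $u\ge0$. So a minimizer exists. Writing $w=(a_0-Au)/\mu$, a vector $u$ is a minimizer exactly when
\begin{equation}\label{eq:kkt}
\langle a_i,w\rangle\le y_i\text{ for every index $i$ of $X$, with equality if }u_i>0.
\end{equation}
By strict convexity in $Au$, all minimizers have the same $w$. By the linear independence above, the minimizer $u(X)$ is unique and has at most $d$ nonzero entries.

Let $\sigma(X)$ consist of the items in the support of $u(X)$. This rule is consistent, and it determines $u(X)=u(\sigma(X))$. Condition \eqref{eq:kkt} can be checked one item at a time, so the exchange number is $1$.

As $\mu\to0$, the minimizers for the full outcome stay bounded. Each of their limit points lies in $U$ and has cost at most $\min_{u\in U}\langle y,u\rangle$. So they converge to the unique optimum.
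\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:app}]
Let $\eps=1/(C_0\Delta)$ for a large absolute constant $C_0$. By Theorem~\ref{thm:main}, a $d$-selective algorithm built from $(\eps,\delta_g/(2k))$-DP algorithms is $(\eps_g,\delta_g)$-DP.

For (a), let $R=1+\ln(2k/\delta_g)/\eps$, and draw $Z_i$ with density proportional to $e^{-\eps|z-R|}$ on $[0,2R]$. The interval of length $1$ at either end has mass at most $e^{-\eps(R-1)}=\delta_g/(2k)$. So $q_i(D)+Z_i$ is $(\eps,\delta_g/(2k))$-DP. Apply Lemma~\ref{lem:convex} with $g_i=f_i-q_i(D)-Z_i$. The noise relaxes each constraint by an amount in $[0,2R]$, which gives the accuracy claim.

For (b), add Laplace noise of scale $1/\eps$ and apply Lemma~\ref{lem:lp}. With probability $1-\beta$, every noise term has magnitude at most $\ln(k/\beta)/\eps$. The excess cost is then at most this quantity times the $\ell_1$-diameter of $U$.

For the lower bounds, let $m=\lfloor d/4\rfloor$ and $N=\lfloor\sqrt m/(36\eps_g)\rfloor\ge1$. Draw $\theta$ uniformly from $[-1,1]^m$. Then draw $N$ rows $x_1,\dots,x_N\in\{\pm1\}^m$ with independent entries and mean $\theta$, and let $s$ be their sum. Let $\omega\in\{\pm1\}^m$ be the output of any $(\eps_g,\delta_g)$-DP algorithm. We have
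\[
\E[\omega_j(s_j-N\theta_j)\mid\theta]=(1-\theta_j^2)\,\partial_{\theta_j}\E[\omega_j\mid\theta],
\]
so integration by parts gives $\E\langle\omega,s-N\theta\rangle=2\,\E\langle\omega,\theta\rangle$.

The variable $\langle\omega,x_i-\theta\rangle$ is bounded by $2m$. If $\omega$ were computed with $x_i$ replaced by a fresh row, this variable would have mean $0$ and mean absolute value at most $\sqrt m$. Applying privacy to its positive and negative parts gives
\[
\E\langle\omega,x_i-\theta\rangle\le\sinh(\eps_g)\sqrt m+4m\delta_g\le6\eps_g\sqrt m.
\]
Summing over $i$ gives $\E\langle\omega,\theta\rangle\le3N\eps_g\sqrt m$. Hence $\E\langle\omega,s\rangle=(N+2)\,\E\langle\omega,\theta\rangle\le Nm/4$. On the other hand, $\E\|s\|_1\ge Nm/2$. So
\begin{equation}\label{eq:gap}
\E\big[\|s\|_1-\langle\omega,s\rangle\big]\ge Nm/4.
\end{equation}

Each $s_j/2$ has sensitivity $1$. For (a), use the constraints $w_j\le s_j/2$ and $-w_j\le-s_j/2$, and let $\omega_j$ be the sign of $w_j$. If the largest violation is $\gamma$, then $\|s\|_1-\langle\omega,s\rangle\le4\gamma m$. By \eqref{eq:gap}, $\E\gamma\ge N/16=\Omega(\sqrt d/\eps_g)$.

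For matching, take $m$ disjoint $4$-cycles. Give one edge of cycle $j$ the cost $s_j/2$ and the other three the cost $0$. Let $\omega_j=-1$ exactly when the matching uses that edge. The excess cost is $(\|s\|_1-\langle\omega,s\rangle)/4$, and by \eqref{eq:gap} its expectation is $\Omega(d^{3/2}/\eps_g)$.
\end{proof}

\begin{thebibliography}{DKMMN06}
\small
\bibitem[AKK16]{AKK16} A. Ambainis, M. Kokainis, and R. Kothari. Nearly optimal separations between communication (or query) complexity and partitions. \emph{CCC}, 2016.
\bibitem[BHMZ20]{BHMZ20} O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. \emph{COLT}, 2020.
\bibitem[BUV14]{BUV14} M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. \emph{STOC}, 2014.
\bibitem[CG08]{CG08} M. Campi and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. \emph{SIAM Journal on Optimization}, 2008.
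\bibitem[CL23]{CL23} E. Cohen and X. Lyu. The target-charging technique for privacy analysis across interactive computations. \emph{NeurIPS}, 2023.
\bibitem[CS89]{CS89} K. Clarkson and P. Shor. Applications of random sampling in computational geometry, II. \emph{Discrete \& Computational Geometry}, 1989.
\bibitem[DKMMN06]{DKMMN06} C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, and M. Naor. Our data, ourselves: Privacy via distributed noise generation. \emph{EUROCRYPT}, 2006.
\bibitem[DMNS06]{DMNS06} C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.
\bibitem[DNRRV09]{DNRRV09} C. Dwork, M. Naor, O. Reingold, G. Rothblum, and S. Vadhan. On the complexity of differentially private data release. \emph{STOC}, 2009.
\bibitem[DRV10]{DRV10} C. Dwork, G. Rothblum, and S. Vadhan. Boosting and differential privacy. \emph{FOCS}, 2010.
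\bibitem[DSSUV15]{DSSUV15} C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. \emph{FOCS}, 2015.
\bibitem[GMRS08]{GMRS08} B. G\"artner, J. Matou\v{s}ek, L. R\"ust, and P. \v{S}kovro\v{n}. Violator spaces: Structure and algorithms. \emph{Discrete Applied Mathematics}, 2008.
\bibitem[HRRU14]{HRRU14} J. Hsu, A. Roth, T. Roughgarden, and J. Ullman. Privately solving linear programs. \emph{ICALP}, 2014.
\bibitem[KOV15]{KOV15} P. Kairouz, S. Oh, and P. Viswanath. The composition theorem for differential privacy. \emph{ICML}, 2015.
\bibitem[LT19]{LT19} J. Liu and K. Talwar. Private selection from private candidates. \emph{STOC}, 2019.
\bibitem[Mir17]{Mir17} I. Mironov. R\'enyi differential privacy. \emph{CSF}, 2017.
\bibitem[MSVV21]{MSVV21} A. Mu\~noz Medina, U. Syed, S. Vassilvitskii, and E. Vitercik. Private optimization without constraint violations. \emph{AISTATS}, 2021.
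\bibitem[MT07]{MT07} F. McSherry and K. Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.
\bibitem[MV16]{MV16} J. Murtagh and S. Vadhan. The complexity of computing the optimal composition of differential privacy. \emph{TCC}, 2016. arXiv:1507.03113.
\bibitem[OS07]{OS07} R. O'Donnell and R. Servedio. Learning monotone decision trees in polynomial time. \emph{SIAM Journal on Computing}, 2007.
\bibitem[PRWZ25]{PRWZ25} R. Pagh, L. Retschmeier, H. Wu, and H. Zhang. Optimal bounds for private minimum spanning trees via input perturbation. \emph{PODS}, 2025.
\bibitem[PS22]{PS22} N. Papernot and T. Steinke. Hyperparameter tuning with R\'enyi differential privacy. \emph{ICLR}, 2022.
\bibitem[QSZ21]{QSZ21} G. Qiao, W. Su, and L. Zhang. Oneshot differentially private top-$k$ selection. \emph{ICML}, 2021.
\bibitem[RHL+26]{RHL26} M. Regehr, B. Hu, E. Leeman, P. Manurangsi, P. Tholoniat, and M. L\'ecuyer. Privacy filters are captured by residues: A characterization of free natural filters and the cost of adaptivity. arXiv:2602.15815, 2026.
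\bibitem[SW92]{SW92} M. Sharir and E. Welzl. A combinatorial bound for linear programming and related problems. \emph{STACS}, 1992.
\bibitem[TKRH26]{TKRH26} L. Tran, A. Koskela, O. R\"ais\"a, and A. Honkela. $f$-Differential privacy filters: Validity and approximate solutions. arXiv:2602.06756, 2026.
\bibitem[Zuy99]{Zuy99} S. Zuyev. Stopping sets: Gamma-type results and hitting properties. \emph{Advances in Applied Probability}, 1999.
\end{thebibliography}

\end{document}
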